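# Sharp bounds on inequality: linear programs for overlapping intervals and the limits of computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sharp bounds on inequality can be computed from incomplete data. The distributions consistent with overlapping intervals form a lattice under stochastic dominance. So do those consistent with instruments, dominance assumptions, density bounds and Pareto tail bounds. On any lattice, each sharp bound on each linear-fractional index is the value of one linear program. Admitting any other type of linear restriction makes the lower bound on the Gini coefficient NP-hard, and under the Exponential Time Hypothesis accuracy $\varepsilon$ then costs time $\exp(\varepsilon^{-1/2+o(1)})$. For overlapping intervals combined with any number of tabulated means, quantiles and Lorenz ordinates, we give a polynomial-time approximation scheme that covers the Theil, Atkinson, Kolm and Zenga indices. No such scheme exists for general Schur-convex indices.

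**Keywords:** Inequality indices, Partial identification, Interval data, Lattices, Linear programming, Computational complexity.

## 1 Introduction

Much of the evidence on income and wealth comes as intervals. The analyst often knows something else as well: a published total, a second survey, an instrument, or a credible limit on the thickness of the upper tail. Sharp bounds summarize what all this information implies about inequality. They are difficult to obtain because the leading indices are ratios of linear functions of *quantiles*, while the information is mostly linear in *probabilities*. The problem is generally nonconvex in either set of coordinates.

Banks, Glinnan and Komarova (2025), henceforth BGK, overcome this difficulty for common, non-overlapping brackets. Observations can then be sorted in advance, and every linear-fractional index is bounded by linear programming. For overlapping intervals, BGK conclude that this reduction is unavailable and develop computation for the Gini coefficient alone. They obtain its lower bound by a threshold search. Its upper bound is approximated by a convex relaxation, or found exactly by exponential enumeration or integer programming. Other indices are left for future work, and overlapping intervals are not combined with auxiliary information.

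This paper solves these problems and locates the boundary of what can be computed. There are three contributions.

First, linear programming does not require a common ordering. It is enough that the pointwise maximum and minimum of two admissible distribution functions be admissible. We show that the convex hull of the identified set of quantile vectors is then the image of an explicit polytope (Theorem 1). The index need not satisfy the transfer principle or any other shape condition. The result covers overlapping intervals and many standard assumptions of partial identification, in combination. For the Gini coefficient, top shares and the Palma ratio, it extends to populations pooled from any number of covariate cells (Theorem 2).

Second, we prove a dichotomy (Theorem 3). Call a linear restriction on the distribution function *monotone* if it has at most one positive and at most one negative coefficient. Monotone restrictions lead to polynomial-time computation. If even one other type is allowed alongside bounds on interval probabilities, the Gini lower bound is NP-hard. We also find the exact exponent of its approximation cost.

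Third, we treat overlapping intervals together with arbitrarily many tabulated means, quantiles and Lorenz ordinates. These restrictions destroy the lattice, but interval data have an additional recursive structure. It gives a polynomial-time approximation scheme for the standard nonlinear indices (Theorem 4). Proposition 1 and Theorem 5 show that exact answers, more general information and general Schur-convex indices are each out of reach.

The table summarizes the results, with $\varepsilon$ the required accuracy.

| Information | Index | Cost of sharp bounds |
|---|---|---|
| Overlapping intervals | Any linear-fractional | One linear program, exact |
| Monotone restrictions | Any regular linear-fractional | Polynomial in $1/\varepsilon$ |
| Interval probabilities and any non-monotone type | Gini | NP-hard; $\exp(\varepsilon^{-1/2+o(1)})$ under ETH |
| Intervals and auxiliary information | Gini, Theil, Atkinson, Kolm, Zenga, … | Polynomial in $1/\varepsilon$ |
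| Overlapping intervals | General Schur-convex | $\exp(\varepsilon^{-1/2+o(1)})$, unconditionally |

Section 2 sets out the framework. Sections 3–5 contain the three groups of results, Section 6 gives illustrations, and Section 7 concludes. All proofs are in the Appendix.

**Related literature.** Bounds from common brackets go back to Gastwirth (1972) and Cowell (1991). Shi and Zhang (2013) and Ausserhofer et al. (2017) compute the Gini upper bound from Lorenz ordinates alone. Stoye (2010) gives sharp regions for spread parameters when the distribution function or the probability measure is bounded. Blundell et al. (2007) bound wage quantiles and their differences under selection, exclusion and monotonicity assumptions. The identified set of distributions for interval data is described by Artstein (1983) and Beresteanu, Molchanov and Molinari (2012). In interval computation, maximizing the variance is NP-hard (Ferson et al., 2005), though fast on average (Černý, Rada and Sokol, 2019). Černý and Hladík (2014) give hardness results and a pseudopolynomial algorithm for the coefficient of variation.

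Several of our tools come from discrete optimization. The description of a lattice by implications is due to Birkhoff (1937), and Picard (1976) reduced optimization over implications to a minimum cut. Veinott (1989) studies polyhedral lattices. Threshold variables like ours appear in Hochbaum and Naor (1994) and Ishikawa (2003), and the auxiliary variables in Theorem 2 follow Kohli, Ladický and Torr (2009). The recursion in Theorem 4 adapts the scheduling argument of Baptiste (2006); see also Chrobak et al. (2014). Dichotomies are known for constraint problems in which each variable may carry an arbitrary cost (Kolmogorov and Živný, 2013). In Theorem 3 the objective is fixed to be the Gini coefficient, and the variables must form a distribution function.

## 2 Information Scenarios and Inequality Indices

We consider two scenarios. The first is Scenario 2 of BGK.

**Definition 1 (Interval data).** We observe intervals $[\underline a_i,\overline a_i]\subset[0,\infty)$, $i=1,\dots,n$, which may overlap or be degenerate. A *completion* is a vector $y$ with $y_i\in[\underline a_i,\overline a_i]$ for all $i$. Its order statistics are $y_{(1)}\le\dots\le y_{(n)}$, and $S_r=y_{(1)}+\dots+y_{(r)}$.

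**Definition 2 (Linear information).** There are $D$ populations with distribution functions $F_1,\dots,F_D$ on known points $0\le t_0<\dots<t_K\le1$. Write $\Delta_k=t_{k+1}-t_k$ and $x_{gk}=F_g(t_k)$ for $0\le k<K$. The identified set $\Theta$ is the nonempty set of arrays $x$ that satisfy $0\le x_{g0}\le\dots\le x_{g,K-1}\le1$ and a given finite list of linear inequalities.

Populations may be covariate cells, dates, or respondents and nonrespondents. A bounded continuous outcome can be rounded up to a grid, which moves each quantile by at most the mesh. All numerical inputs are rational.

A set $\Theta$ is a *lattice* if it is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. A restriction is *monotone* if it has the form
$$\alpha x_{gk}-\beta x_{hl}\le c,\qquad \alpha,\beta\ge0. \tag{2.1}$$
Monotone restrictions define a lattice. To check (2.1) for $x\vee x'$, compare with whichever of $x,x'$ is larger at $(g,k)$. For $x\wedge x'$, compare with whichever is smaller at $(h,l)$.

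Each of the following restrictions is monotone. Here $s<t$, and $[L,U]$ is the reported interval.

| Information | Restriction |
|---|---|
| Interval or missing responses | $F(t)-F(s)\ge\Pr(s<L,\ U\le t)$ |
| An instrument independent of the outcome | The same, conditional on each instrument value |
| Bracket shares or density bounds | Bounds on $F(t)$ and $F(t)-F(s)$ |
| A tail no thicker than Pareto | $1-F(t)\le(s/t)^{\alpha}(1-F(s))$ |
| Monotone instruments or positive selection | $F_g(t)\le F_h(t)$ |
| Growth of at most $\rho$ at every rank | $F_g(t)\le F_h((1+\rho)t)$ |

Any of these may be combined when they refer to the same list of distribution functions.

Let $Q_g$ be the quantile function of $F_g$. Fix ranks $0<p_1<\dots<p_N\le1$ and let $q(x)=(Q_g(p_r))_{g,r}$. A *linear-fractional index* is
$$I(x)=\frac{\omega_1^\top q(x)}{\omega_2^\top q(x)}, \tag{2.2}$$
where the weights are arbitrary and the denominator is positive on the identified set. For a sample with $p_r=r/n$, the vector $q$ is the sorted sample and (2.2) is the class studied by BGK.

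The population counterpart is $T_{w_1}/T_{w_2}$, where $T_w=\int Q\,dw$ for a signed measure $w$ on $(0,1]$. We call it *regular* if each $w_j$ consists of a bounded density and finitely many atoms, and $T_{w_2}\ge\underline\mu>0$ on $\Theta$. The index and the constant $\underline\mu\le1/8$ are held fixed in complexity statements. We assume that the weights of rational intervals can be computed in polynomial time. The leading example is the Gini coefficient,
$$G(F)=\frac{\int_0^1(2p-1)Q(p)\,dp}{\int_0^1Q(p)\,dp}=\frac{\int_0^\infty F(1-F)\,dt}{\int_0^\infty(1-F)\,dt}.$$

## 3 Computation under Lattice Information

### 3.1 A linear program for all linear-fractional indices

For each triple $e=(g,r,k)$ define
$$z_e(x)=\mathbf 1\{x_{gk}<p_r\}=\mathbf 1\{Q_g(p_r)>t_k\}.$$
The quantiles are affine in these indicators:
$$Q_g(p_r)=t_0+\sum_{k=0}^{K-1}\Delta_k z_{grk}. \tag{3.1}$$
Write $e\to f$ if $z_e(x)\le z_f(x)$ for every $x\in\Theta$. This says that whenever one quantile exceeds one amount, a second quantile must exceed a second amount. Let $P$ be the set of $z\in[0,1]^{DNK}$ such that $z_e\le z_f$ whenever $e\to f$, and such that each indicator that is constant on $\Theta$ equals its constant value.

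**Theorem 1.** *Let $\Theta$ be any nonempty lattice of distribution functions on $t_0,\dots,t_K$.*

*(a) The convex hull of $\{q(x):x\in\Theta\}$ is the image of $P$ under (3.1).*

*(b) The sharp upper (lower) bound on any index (2.2) is attained. It equals the maximum (minimum) of $\omega_1^\top v$ subject to*
$$v_{gr}=t_0\tau+\sum_k\Delta_k\zeta_{grk},\qquad \omega_2^\top v=1,\qquad \zeta\in\tau P,\qquad\tau\ge0, \tag{3.2}$$
*which is a linear program in $(v,\zeta,\tau)$.*

*(c) If $\Theta$ is defined by monotone restrictions, this program can be constructed in time polynomial in $N$ and the input length.*

The implications $e\to f$ involve only two values of the distribution functions at a time. Thus, on a lattice, the identified sets of *pairs* $(F_g(s),F_h(t))$ determine the sharp bounds on every linear-fractional index.

For interval data the program can be written down directly. Let $t_0<\dots<t_K$ be the distinct endpoints, and for $-1\le k<l\le K$ set
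$$c_{kl}=\#\{i:[\underline a_i,\overline a_i]\subseteq[t_{k+1},t_l]\}.$$
The variables are $z_{rk}$ for $1\le r\le n$ and $0\le k<K$. Set $z_{rk}=0$ for $r\le0$ and $z_{n+1,k}=1$. For $1\le r\le n$, set $z_{r,-1}=1$ and $z_{rK}=0$.

**Corollary 1.** *For arbitrary interval data, the convex hull of the sorted real-valued completions consists of the vectors $y_{(r)}=t_0+\sum_k\Delta_kz_{rk}$ with*
$$z_{r-1,k}\le z_{rk},\qquad z_{rl}\le z_{r-c_{kl},\,k}\qquad(1\le r\le n+1,\ -1\le k<l\le K). \tag{3.3}$$
*Each exact finite-sample bound on each linear-fractional index is therefore the value of a linear program with $O(nK)$ variables and $O(nK^2)$ constraints.*

Maximizing a linear function subject to (3.3) is a minimum-cut problem (Picard, 1976). Whether a bound exceeds a given number $\lambda$ can therefore be decided by one cut, with weights $\omega_1-\lambda\omega_2$. Division by total income maps segments to segments, so (3.3) also describes the convex hull of the identified set of Lorenz curves.

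### 3.2 Pooled populations

Assumptions are often imposed within or across covariate cells, while interest lies in the pooled distribution $F=\sum_g\pi_gF_g$ with known shares $\pi_g$. The pooled distributions need not form a lattice. The main indices that satisfy the transfer principle remain tractable.

**Theorem 2.** *Let $\Theta$ be defined by monotone restrictions. Let $T_{w_1}/T_{w_2}$ be a nonnegative regular index of the pooled distribution, where $w_1$ is a nondecreasing density and $w_2$ a nonincreasing density. Both sharp bounds can be computed to accuracy $\varepsilon$ by linear programming, in time polynomial in the input length and $1/\varepsilon$.*

This covers the Gini coefficient, generalized Gini indices with bounded weights, top shares and the Palma ratio. The number of cells is part of the input.

## 4 Computation under Other Linear Restrictions

We now ask whether any further restrictions can be admitted, taking $D=1$. A *type* is a vector $b=(b_1,\dots,b_d)$ of nonzero integers. A restriction of type $b$ has the form
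$$b_1x_{k_1}+\dots+b_dx_{k_d}\le c,\qquad k_1<\dots<k_d,$$
with any choice of support points and of $c$. The four *basic types* $(1)$, $(-1)$, $(1,-1)$ and $(-1,1)$ express bounds on the probability of an interval. A bound on the total mass of two non-adjacent brackets has type $(-1,1,-1,1)$ and is not monotone.

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 3.** *Fix any set $\Gamma$ of types that contains the basic types. Consider identified sets defined by restrictions with types in $\Gamma$, on which the mean is at least $\underline\mu$.*

*(a) Suppose every type in $\Gamma$ is monotone. Then both sharp bounds on every regular linear-fractional index can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*(b) Suppose some type in $\Gamma$ is not monotone. Then no such algorithm exists for the Gini lower bound unless $\mathrm P=\mathrm{NP}$. Under ETH, for every $\kappa<1/2$, none runs in time $2^{O(\varepsilon^{-\kappa})}$ times a polynomial in the input length.*

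*(c) For every $\Gamma$, the Gini lower bound can be computed to accuracy $\varepsilon$ in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input length.*

There is no intermediate case: a single non-monotone type already produces the same exponent as all linear restrictions together. The Gini upper bound can be approximated in polynomial time on any polyhedron, because its numerator is concave in $F$. The obstacle is therefore the lower bound, which is the easier endpoint in BGK's finite-sample analysis.

Part (b) is a worst-case statement about restrictions that may be placed at any support points. Particular identified sets that are not lattices can still be tractable, as the next section shows.

## 5 Computation with Auxiliary Information and Nonlinear Indices

### 5.1 Additive indices

Return to interval data. *Auxiliary information* consists of lower and upper limits, possibly equal, on any of the quantities
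$$y_{(r)},\qquad S_r/n,\qquad S_r/S_n,\qquad r=1,\dots,n.$$
This includes the mean, quantiles, top shares, Lorenz ordinates, and complete tables of bracket counts and bracket means. Let $\mathcal Y_\varepsilon$ be the set of completions that satisfy each limit to within $\varepsilon$.

Call an index *additive* if it is a monotone function of
$$\sum_{r=1}^n f_r\bigl(y_{(r)},S_r,S_n\bigr). \tag{5.1}$$
The generalized entropy, Atkinson, Kolm, Hoover and Herfindahl indices have this form, with $f_r$ depending on $y_{(r)}$ and $S_n$. So do the Gini, Bonferroni and Zenga indices, with $f_r$ depending on $r$, $S_r$ and $S_n$. In this section an evaluation of $f_r$ counts as one operation.

**Theorem 4.** *Consider interval data with any amount of auxiliary information, and an additive index $I$.*

*(a) If outcomes and endpoints are integers in $\{0,\dots,M\}$, both sharp bounds, and completions attaining them, can be found exactly in $O(n^6M^7)$ operations.*

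*(b) Let outcomes be real, with intervals in $[0,1]$ and $n^{-1}\sum_i\underline a_i\ge\underline\mu$. Suppose $I$ is $\Lambda$-Lipschitz in the maximum norm on $\prod_i[\underline a_i,1]$. With a number of operations polynomial in $n$, $\Lambda$ and $1/\varepsilon$, one can either certify that $\mathcal Y_0$ is empty or find $y^-,y^+\in\mathcal Y_\varepsilon$ such that*
$$I(y^-)\le\inf_{\mathcal Y_0}I+\varepsilon,\qquad I(y^+)\ge\sup_{\mathcal Y_0}I-\varepsilon.$$

The interval $[I(y^-)-\varepsilon,\ I(y^+)+\varepsilon]$ thus contains the identified set. Each endpoint is within $\varepsilon$ of a value attained by a completion that respects the intervals exactly and the auxiliary information to within $\varepsilon$. The indices listed above satisfy the Lipschitz condition, provided that lower endpoints are bounded away from zero when logarithms or powers below one are involved.

The next result shows that the approximation in part (b) is necessary. It also shows that the structure of interval data matters.

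**Proposition 1.** *(a) Given interval data and the sample mean, computing the exact Gini upper bound over real-valued completions is NP-hard.*

*(b) Given restrictions of the basic types and the mean, the Gini lower bound cannot be computed to accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.*

With common brackets, a known mean adds one row to a linear program. With overlapping intervals, it turns the linear program of Corollary 1 into an NP-hard problem.

### 5.2 General Schur-convex indices

BGK's finite-support results hold for all continuous Schur-convex indices. Efficient computation does not extend that far. Let $L_y$ be the piecewise-linear Lorenz curve of $y$. Let $\mathcal J$ be the class of Schur-convex indices with
$$|I(y)-I(y')|\le3\|L_y-L_{y'}\|_1.$$
The Gini coefficient belongs to $\mathcal J$. An algorithm for this class may evaluate $I$ at any vectors it chooses.

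**Theorem 5.** *Consider interval data in $[0,1]$ with $n^{-1}\sum_i\underline a_i\ge\underline\mu$ and no auxiliary information.*

*(a) Both sharp bounds on any $I\in\mathcal J$ can be computed to accuracy $\varepsilon$ with $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}n^{O(1)}$ operations and evaluations.*

*(b) Any deterministic algorithm that computes the upper bound to accuracy $\varepsilon$ for all $I\in\mathcal J$ needs $2^{\Omega(\varepsilon^{-1/2})}$ evaluations on some data set.*

## 6 Applications

**Two households.** Suppose one household reports $[1,5]$ and another reports exactly $3$. The sorted completions form two segments, from $(1,3)$ to $(3,3)$ and from $(3,3)$ to $(3,5)$. Bounding each order statistic separately admits $(1,5)$ and gives a Gini upper bound of $1/3$. System (3.3) contains the inequality $z_{21}\le z_{10}$. This cuts the rectangle down to the triangle with vertices $(1,3)$, $(3,3)$ and $(3,5)$, and gives the sharp bound $1/4$.

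**Wealth surveys.** BGK's broad savings measure has 714 interval observations and 961 support points. At each support point, at most 714 indicators can vary. Corollary 1 therefore has at most $714\times960=685{,}440$ free indicators. The same constraints give exact bounds on the Gini coefficient, top and middle shares, quantile ratios and Foster–Wolfson polarization, whenever the denominator is positive. They also cover signed combinations with a common denominator, such as the Gini coefficient minus a top share. We have not run the program on these data.

## 7 Conclusion

Closure of the identified set under maxima and minima is what reduces inequality bounds to linear programming. Overlapping intervals have this property, and it survives the addition of instruments, dominance assumptions and tail restrictions. Among types of linear restriction, it marks the exact limit of tractability. Tabulated means and Lorenz ordinates fall outside it, but can be combined with interval data by a separate method.

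Two limitations remain. The exponents in Theorem 4 are large, so that result settles a complexity question without supplying a practical routine. We have also not studied sampling theory. Replacing right-hand sides by simultaneous confidence limits keeps restrictions monotone, so the programs of Section 3 deliver valid projection intervals, but these will generally be conservative.

# Appendix

## A Proofs of results in Section 3

**Proof of Theorem 1.** Let $Z=\{z(x):x\in\Theta\}$, a finite subset of $P$. Since $z(x\vee x')=z(x)\wedge z(x')$ and $z(x\wedge x')=z(x)\vee z(x')$, the set $Z$ is closed under $\wedge$ and $\vee$.

We first show that every binary $z\in P$ lies in $Z$. Let $z^0\in Z$ be the minimum of all members of $Z$. Its ones are the indicators identically equal to one, so $z^0\le z$. If $z_e=1$, then indicator $e$ is not identically zero on $\Theta$. Let $z^e\in Z$ be the minimum of the members of $Z$ whose coordinate $e$ equals one. Then $z^e_f=1$ exactly when $e\to f$, so $z^e\le z$. Hence
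$$z=z^0\vee\bigvee_{e:z_e=1}z^e\in Z.$$

For general $z\in P$ and $\theta\in(0,1)$, the vector $z^{(\theta)}=(\mathbf 1\{z_e>\theta\})_e$ is a binary point of $P$, and $z=\int_0^1z^{(\theta)}d\theta$. Thus $P$ is the convex hull of $Z$. Applying the affine map (3.1) proves (a).

At a convex combination of vectors $q(x)$, the ratio (2.2) is a weighted average of the corresponding ratios, because the denominators are positive. Its extreme values on the convex hull therefore equal those on the finite set $q(\Theta)$. Program (3.2) is the Charnes–Cooper (1962) substitution $\tau=1/\omega_2^\top q$, $\zeta=\tau z$. The value $\tau=0$ is infeasible because it forces $v=0$. This proves (b).

For (c), the implication $(g,r,k)\to(h,s,l)$ fails exactly when
$$\min\{x_{gk}:x\in\Theta,\ x_{hl}\ge p_s\}<p_r,$$
with an empty minimum equal to $+\infty$. The constant indicators are found by minimizing and maximizing each $x_{gk}$. These are polynomially many linear programs. ∎

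**Proof of Corollary 1.** For $\theta\in(0,1)$ and $y\in[t_k,t_{k+1}]$, let $R_\theta(y)=t_{k+1}$ if $y>t_k+\theta\Delta_k$, and $R_\theta(y)=t_k$ otherwise. This map is nondecreasing and fixes all endpoints, and $\int_0^1R_\theta(y)\,d\theta=y$. Every sorted completion is therefore an average of sorted completions with values in $\{t_0,\dots,t_K\}$.

Such a sorted completion is determined by the counts $C_k=\#\{i:y_i\le t_k\}$. An integer sequence with $C_{-1}=0$ and $C_K=n$ arises in this way if and only if
$$C_l-C_k\ge c_{kl}\qquad(k<l). \tag{A.1}$$
Necessity is clear. For sufficiency we use Hall's theorem, as BGK do. Place $C_k-C_{k-1}$ slots at $t_k$. The support points available to any set of units split into maximal blocks of consecutive points, and each unit's interval lies within one block. By (A.1), each block has at least as many slots as it has units from the set. Hence all units can be matched to slots.

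The binary solutions of the first family in (3.3) are $z_{rk}=\mathbf 1\{C_k<r\}$ with $C_k\in\{0,\dots,n\}$. The second family then states that $C_l<r$ implies $C_k<r-c_{kl}$, which is (A.1). Thresholding preserves (3.3), so its solution set is the convex hull of its binary solutions. The rest follows as in Theorem 1. ∎

**Proof of Theorem 2.** The index $I$ lies in a fixed bounded interval of $[0,\infty)$. For $\lambda$ in this interval, $w=w_1-\lambda w_2$ is nondecreasing and bounded in absolute value by a constant $B$. Moreover $T_w=T_{w_2}(I-\lambda)$.

Suppose the minimum (maximum) of $T_w$ is known to accuracy $\varepsilon\underline\mu$. A nonnegative estimate implies that the lower (upper) bound on $I$ is at least $\lambda-\varepsilon$. A negative estimate implies that it is at most $\lambda+\varepsilon$. By bisection, it suffices to approximate the two extremes of $T_w$.

Let $\varphi(s)=\int_{1-s}^1w(p)\,dp$. This function is concave and $B$-Lipschitz, and
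$$T_w(F)=t_0\varphi(1)+\sum_k\Delta_k\,\varphi\bigl(1-F(t_k)\bigr).$$
Its linear interpolant at the points $j/N$ has the form
$$\varphi_N(s)=\beta s+\sum_{j=1}^{N-1}\gamma_j\min(s,j/N),\qquad\gamma_j\ge0.$$
Replacing $\varphi$ by $\varphi_N$ changes $T_w$ by at most $B/N$. The result is concave and piecewise linear in $x$, so its maximum is a linear program.

For the minimum, take $p_r=r/N$ and put $s_k(z)=\sum_{g,r}(\pi_g/N)z_{grk}$. Then $|s_k(z(x))-(1-F(t_k))|\le1/N$, so substituting $s_k$ costs at most another $B/N$. For binary $z$,
$$\min\bigl(s_k(z),j/N\bigr)=\min_{u\in\{0,1\}}\Bigl\{\frac{uj}N+\sum_{g,r}\frac{\pi_g}N(z_{grk}-u)^+\Bigr\}.$$
We must therefore minimize
$$\sum_k\Delta_k\Bigl[\beta s_k(z)+\sum_j\gamma_j\Bigl\{\frac{u_{kj}\,j}N+\sum_{g,r}\frac{\pi_g}N(z_{grk}-u_{kj})^+\Bigr\}\Bigr]$$
over binary $z\in P$ and binary $u$. Allowing all $z\in P$ and $u_{kj}\in[0,1]$ gives a linear program. This relaxation is exact. Indeed, for $z,u\in[0,1]$,
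$$(z-u)^+=\int_0^1\bigl(\mathbf 1\{z>\theta\}-\mathbf 1\{u>\theta\}\bigr)^+d\theta,$$
so the objective at a fractional point is an average of its values at feasible binary points. Take $N$ of order $1/\varepsilon$. ∎

## B Proofs of results in Section 4

The hardness proofs use one construction. It links pairs of values of $F$ so that their first-order effects on the Gini coefficient cancel, leaving a prescribed quadratic.

Fix integers $m,d\ge1$, a sign $\sigma\in\{-1,1\}$, rationals $\theta_1,\dots,\theta_m\in[0,1/2]$, and a rational target $\phi\in[0,m]$. For $\xi\in[0,1]^m$ put
$$u_v^\pm=\pm4v+\sigma(\xi_v-\theta_v),\qquad \Phi(\xi)=\sum_{v=1}^m\xi_v(\xi_v-2\theta_v).$$
Let $K=2m+d(m+1)$, and let $u_0,\dots,u_{K-1}$ be the nondecreasing sequence
$$u_m^-,\dots,u_1^-,\ \underbrace{2,\dots,2}_{d},\ u_1^+,\ \underbrace{6,\dots,6}_{d},\ u_2^+,\ \dots,\ u_m^+,\ \underbrace{4m+2,\dots,4m+2}_{d}.$$
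Set $\delta=1/(32m+16)$ and $x_k=3/4+\delta u_k\in[5/8,7/8]$.

The set of these vectors $x$ is defined by restrictions of the basic types. We fix the constant coordinates, bound the coordinate at each $u_v^+$, and fix the difference between the coordinates at $u_v^+$ and $u_v^-$ to be $8v\delta$.

**Lemma B.1.** *Support points in $[0,1]$ can be chosen in polynomial time so that each of these distributions has mean at least $1/8$ and*
$$G-\tfrac12=\chi(\xi)\,\bigl(\phi-\Phi(\xi)\bigr),\qquad\text{where }\chi(\xi)\ge\delta^2/K.$$

**Proof.** Since $(u_v^+)^2+(u_v^-)^2=32v^2+2(\xi_v-\theta_v)^2$, we have $\sum_ku_k^2=C+2\Phi(\xi)$, where $C$ is the value at $\xi=0$. Put
$$t_0=K/8-2\delta^2(C+2\phi),\qquad t_k=t_0+k.$$
Both $\delta^2C$ and $2\delta^2\phi$ are at most $K/64$, so $K/16\le t_0\le K/8$. The mean $\mu=t_0+\sum_k(1-x_k)$ lies between $t_K/8$ and $2K$. Finally,
$$\mu\bigl(G-\tfrac12\bigr)=\int_0^\infty(1-F)\bigl(F-\tfrac12\bigr)dt=-\frac{t_0}2+\sum_k\Bigl(\frac1{16}-\delta^2u_k^2\Bigr)=2\delta^2\bigl(\phi-\Phi(\xi)\bigr).$$
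Dividing the support by $t_K$ leaves $G$ unchanged. ∎

It follows that, under any further restrictions on $\xi$, an estimate of the Gini lower bound with error below $\delta^2\gamma/K$ distinguishes $\max\Phi\ge\phi+\gamma$ from $\max\Phi\le\phi-\gamma$.

**Proof of Theorem 3.** *Part (a).* Take as ranks the multiples of $1/N$ together with the atoms of $w_1$ and $w_2$, and put $p_0=0$. If the density of $w$ is bounded by $B$, monotonicity of $Q$ gives
$$\Bigl|T_w-\sum_rw\bigl((p_{r-1},p_r]\bigr)Q(p_r)\Bigr|\le B/N.$$
The denominator is at least $\underline\mu$. For large $N$, the index is therefore uniformly within $O(1/N)$ of an index of the form (2.2). Apply Theorem 1.

*Part (b), Step 1: encoding a graph.* A non-monotone type $(b_1,\dots,b_d)$ has two entries $b_i,b_j$, $i<j$, with the same sign $\sigma$. Put
$$\alpha=|b_i|,\qquad\beta=|b_j|,\qquad\eta=\frac{\min(\alpha,\beta)}{\alpha+\beta}.$$
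Given a graph on $\{1,\dots,m\}$, use the construction above with $\theta_v=(1-\eta)/2$.

For each edge $\{v,v'\}$ with $v<v'$, impose one restriction of type $b$. Place entry $i$ at $u_v^+$ and entry $j$ at $u_{v'}^+$. Place the other entries, in order, at the constant coordinates just before $u_v^+$, just after $u_v^+$ and just after $u_{v'}^+$. With a suitable right-hand side, the restriction reads
$$\alpha\xi_v+\beta\xi_{v'}\le\max(\alpha,\beta). \tag{B.1}$$

Each term $\xi_v(\xi_v-1+\eta)$ of $\Phi$ is at most $\eta$. It is positive only if $\xi_v>1-\eta=\max(\alpha,\beta)/(\alpha+\beta)$. By (B.1), the vertices with positive terms form an independent set. Conversely, the indicator of any independent set is feasible. Hence
$$\max\Phi=\eta\times(\text{independence number}).$$

*Step 2: NP-hardness.* Deciding whether the independence number is at least $s$ is NP-complete (Karp, 1972). Take $\phi=\eta(s-1/2)$ and $\gamma=\eta/2$. By Lemma B.1, accuracy of order $m^{-3}$ answers this question.

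*Step 3: the exponent.* We use the following form of the PCP theorem (Dinur, 2007). There are a constant $\rho>0$ and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to 3-CNF formulas with $\ell'\le\ell(\log\ell)^{O(1)}$ clauses, with two properties. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, at most $(1-\rho)\ell'$ clauses can hold at once.

Form a graph with one vertex for each occurrence of a literal in the new formula. Join occurrences that share a clause or contradict each other. Then $\ell'\le m\le3\ell'$, and the independence number is the largest number of clauses that can hold at once. Take $\phi=\eta(1-\rho/2)\ell'$ and $\gamma=\eta\rho\ell'/2$. Now $\delta^2\gamma/K$ is of order $(\ell')^{-2}$. An algorithm with exponent $\kappa<1/2$ would decide the original formula in time $2^{O((\ell')^{2\kappa})}\ell^{O(1)}=2^{o(\ell)}$, contrary to ETH.

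*Part (c).* Let $\mathcal V$ be the set of nondecreasing functions on $[0,1)$ that are constant on each interval $[j/N^2,(j+1)/N^2)$ and take values in $\{0,1/N,\dots,1\}$. Then $|\mathcal V|\le(N^2+1)^N$.

Given $F$, put $\tilde F(t)=F(\lfloor N^2t\rfloor/N^2)$. Monotonicity gives $\int_0^1(F-\tilde F)^2\le\int_0^1(F-\tilde F)\le N^{-2}$. Rounding the values of $\tilde F$ down to multiples of $1/N$ gives $v\in\mathcal V$ with $\|F-v\|_2\le2/N$.

For fixed $v$, the quantity
$$A_v(F)=\int_0^1(F-2vF+v^2)\,dt=\int_0^1F(1-F)\,dt+\|F-v\|_2^2$$
is affine in $F$. Minimizing $A_v(F)/\mu(F)$ over $\Theta$, where $\mu(F)$ is the mean, is therefore a linear program after the Charnes–Cooper substitution. The smallest of these $|\mathcal V|$ values lies between the Gini lower bound and that bound plus $4/(N^2\underline\mu)$. Take $N$ of order $\varepsilon^{-1/2}$. ∎

## C Proofs of results in Section 5

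**Proof of Theorem 4.** *Step 1: a recursion for sorted completions.* Label the units so that $\overline a_1\le\dots\le\overline a_n$. For $0\le j\le n$ and integers $-1\le s\le t\le M$, let
$$J(j,s,t)=\{i\le j:s<\underline a_i\le t\}.$$
Let $W(j,s,t)$ be the set of sorted lists obtained by giving each $i\in J(j,s,t)$ an integer in $[\underline a_i,\min(\overline a_i,t)]$. The sorted completions are $W(n,-1,M)$.

If $j\ge1$ and $j\notin J(j,s,t)$, then $W(j,s,t)=W(j-1,s,t)$. If $j\in J(j,s,t)$, we claim that
$$W(j,s,t)=\bigcup_{\tau=\underline a_j}^{\min(\overline a_j,t)}\bigl\{(v,\tau,v'):v\in W(j-1,s,\tau),\ v'\in W(j-1,\tau,t)\bigr\}. \tag{C.1}$$
Every list on the right is admissible. It is sorted because entries of $v$ are at most $\tau$ and entries of $v'$ exceed $\tau$.

Conversely, fix a list on the left. Among the assignments that produce it, choose one in which $\tau=y_j$ is largest. Suppose another unit $i\in J(j,s,t)$ had $\underline a_i\le\tau<y_i$. Since $\overline a_i\le\overline a_j$, exchanging $y_i$ and $y_j$ would be admissible and would increase $y_j$. Thus every other unit with $\underline a_i\le\tau$ has $y_i\le\tau$. These units form $J(j-1,s,\tau)$, and the rest form $J(j-1,\tau,t)$. This proves (C.1).

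*Step 2: optimization.* It suffices to maximize (5.1), since minimization follows by changing signs. Set $f_r=-\infty$ wherever an auxiliary limit at rank $r$ fails. Fix the total $T\in\{0,\dots,nM\}$. For $r+|J(j,s,t)|\le n$ and $0\le S\le S'\le T$, let $V(j,s,t;r,S,S')$ be the maximum of
$$\sum_l f_{r+l}(v_l,\ S+v_1+\dots+v_l,\ T)$$
over lists $v\in W(j,s,t)$ with sum $S'-S$. An empty maximum is $-\infty$.

If $J(j,s,t)$ is empty, $V$ is $0$ when $S=S'$ and $-\infty$ otherwise. If it is nonempty but omits $j$, replace $j$ by $j-1$. In the remaining case, (C.1) gives
$$V(j,s,t;r,S,S')=\max_{\tau,S''}\bigl\{V(j-1,s,\tau;r,S,S''-\tau)+f_{r'}(\tau,S'',T)+V(j-1,\tau,t;r',S'',S')\bigr\},$$
where $r'=r+|J(j-1,s,\tau)|+1$, the value $\tau$ ranges as in (C.1), and $S+\tau\le S''\le S'$.

The required value is $\max_TV(n,-1,M;0,0,T)$. There are $O(nM)$ totals, $O(n^4M^4)$ states for each total, and $O(nM^2)$ choices in each state. Tracing back the choices gives an optimal completion. This proves (a).

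*Step 3: real outcomes.* Let $M=\lceil2\max(\Lambda,1/\underline\mu)/\varepsilon\rceil$ and $R(y)=\lceil My\rceil/M$. Rounding by $R$ maps completions to grid-valued completions of the intervals $[R(\underline a_i),R(\overline a_i)]$. The map is onto, since a grid value $v_i$ is the image of $\min(v_i,\overline a_i)$.

Rounding changes $y_{(r)}$ and $S_r/n$ by at most $1/M$. If it raises $S_r$ by $d_r$ and $S_n$ by $d_n$, then $0\le d_r\le d_n\le n/M$. The change in $S_r/S_n$ is therefore
$$\frac{|d_r-d_nS_r/S_n|}{S_n+d_n}\le\frac1{M\underline\mu}.$$
Hence $I$ and every restricted quantity move by at most $\varepsilon/2$.

Apply (a) to the rounded data, with each auxiliary limit relaxed by $\varepsilon/2$. Every element of $\mathcal Y_0$ rounds to a feasible point, so infeasibility certifies that $\mathcal Y_0$ is empty. Otherwise, the preimages of the two optimizers lie in $\mathcal Y_\varepsilon$ and satisfy the stated inequalities. ∎

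The remaining lower bounds use intervals with a common midpoint. For $y\in\mathbb R^{2m}$ let $A(y)=\sum_r(2r-2m-1)y_{(r)}$, so that $G=A/(2mS_{2m})$.

**Lemma C.1.** *Consider the intervals $[c-\rho_i,c+\rho_i]$ with $\rho_1>\dots>\rho_{2m}>0$. Every completion satisfies*
$$A(y)\le A^*:=\sum_{j=1}^m(2m-2j+1)(\rho_{2j-1}+\rho_{2j}).$$
*Equality holds if and only if, in each pair $\{2j-1,2j\}$, one unit is at its lower endpoint and the other at its upper endpoint.*

**Proof.** Let $w_i=2r(i)-2m-1$, where $r(i)$ is the rank of unit $i$, with ties broken arbitrarily. These weights are $\pm1,\pm3,\dots,\pm(2m-1)$. Hence
$$A(y)=\sum_iw_i(y_i-c)\le\sum_i|w_i|\rho_i\le A^*,$$
where the last step is the rearrangement inequality. Equality in the first step puts each unit at the endpoint indicated by the sign of $w_i$. Equality in the second gives pair $j$ the weights $\pm(2m-2j+1)$. Conversely, the stated completions have exactly these ranks. ∎

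**Proof of Proposition 1.** *Part (a).* The NP-complete problem Partition asks whether positive integers $d_1,\dots,d_m$ can be signed so that they sum to zero (Karp, 1972). Put $R=1+\sum_jd_j$ and
$$\rho_{2j}=(m-j+1)R,\qquad\rho_{2j-1}=\rho_{2j}+d_j,\qquad c=2\rho_1.$$
Impose the mean $c$. The completions with $A=A^*$ have totals $2mc+\sum_j\pm d_j$, and all sign patterns occur. The Gini upper bound is attained by compactness. It equals $A^*/(4m^2c)$ if and only if the Partition instance has a solution.

*Part (b).* We reduce from Clique. Given a graph and $s\ge2$, put $b=\binom s2$. We may assume that the graph has at least $s$ vertices and $b$ edges.

Use the construction of Appendix B with $d=\sigma=1$ and one variable for each vertex and each edge, $m$ in all. Let $\eta=1/(8m)$. Set $\theta=1/2$ for vertices and $\theta=(1-\eta)/2$ for edges. Impose $\xi_e\le\xi_v$ whenever $v$ is an endpoint of $e$, which is a basic restriction. The mean is a nonconstant affine function of the sum of all the variables, and we fix it so that this sum is $s+b$. A constant vector $\xi$ is feasible, and
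$$\Phi(\xi)=\eta\sum_{\text{edges }e}\xi_e-\sum_{i=1}^m\xi_i(1-\xi_i).$$

A clique of size $s$ gives $\Phi=\eta b$. Conversely, suppose $\Phi(\xi)>\eta(b-1/2)$. Then $\sum_e\xi_e>b-1/2$ and $\sum_i\xi_i(1-\xi_i)<\eta m=1/8$. Replace each $\xi_i$ by $\mathbf 1\{\xi_i>1/2\}$. This preserves the order restrictions and moves $\xi_i$ by at most $2\xi_i(1-\xi_i)$, so the total movement is below $1/4$.

The rounded vector therefore selects exactly $s+b$ objects, of which at least $b$ are edges. It selects at most $s$ vertices, and these include all endpoints of the selected edges. They must form a clique of size $s$. Now apply Lemma B.1 with $\phi=\eta(b-1/4)$ and $\gamma=\eta/4$. Accuracy of order $m^{-4}$ decides Clique. ∎

**Proof of Theorem 5.** *Part (a).* We use an elementary version of Bronshtein's (1976) covering of convex functions. Every feasible Lorenz curve $L$ is convex, with slopes in $[0,B]$ for $B=1/\underline\mu$.

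Fix $h>0$. The graph of the subdifferential of $L$ contains a continuous monotone path from $(0,0)$ to $(1,B)$. Choose $O(1/h)$ points $(p_j,s_j)$ along it, including both ends, so that $p_j+s_j$ rises by at most $h$ at each step. On $[p_j,p_{j+1}]$, the supporting line at $p_j$ with slope $s_j$ is within $(s_{j+1}-s_j)(p_{j+1}-p_j)\le h^2$ of $L$. Round the slopes and intercepts, which lie in $[-B,B]$, to multiples of $h^2$. The maximum of the rounded lines is within $3h^2$ of $L$. It belongs to an explicit family of $2^{O(h^{-1}\log(1/h))}$ functions.

For each function $g$ in this family, apply Theorem 4(b) with a constant index, tolerance $h^2$, and the auxiliary limits $|S_r/S_n-g(r/n)|\le3h^2$. Evaluate $I$ at each completion returned. The Lorenz curve of any completion is within $7h^2$ of a returned one at all points $r/n$, and hence everywhere. The smallest and largest values found are thus within $21h^2$ of the sharp bounds. Take $21h^2\le\varepsilon$.

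*Part (b).* Let $m$ be even, and take the intervals of Lemma C.1 with $\rho_i=2m+1-i$ and $c=4m$. Then $A^*\le4m^3$. Add $2m$ exact observations at $e=A^*/(8m^2)\le m/2$, below all the intervals, so that $n=4m$. After division by $6m$, these data satisfy the conditions of the theorem. We work in the original units.

With $A$ computed from the $2m$ interval observations,
$$nS_n\bigl(G-\tfrac12\bigr)=\sum_r(2r-6m-1)y_{(r)}=A-8m^2e=A-A^*.$$
The Gini upper bound is therefore $1/2$. It is attained by $2^m$ completions $y^\sigma$, where $\sigma_j=1$ if the wider interval of pair $j$ takes its upper endpoint and $\sigma_j=-1$ otherwise.

Keep only the sign vectors with $\sigma_{2i}=-\sigma_{2i-1}$ for all $i$. They share the total $S_n=2m(c+e)\le9m^2$ and the partial sums $S_{2m+2i}$, $0\le i\le m/2$. If two of them differ in $\sigma_{2i-1}$, their values of $S_{2m+2i-1}$ differ by one. This contributes a triangle of area $1/(nS_n)\ge1/(36m^3)$ to the distance between their Lorenz curves, and the triangles for different $i$ do not overlap.

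By the Gilbert–Varshamov bound, there are $2^{\Omega(m)}$ binary strings of length $m/2$ that differ pairwise in at least $m/8$ places. The corresponding Lorenz curves are at pairwise $L^1$ distance at least $2\gamma$, where $\gamma=1/(576m^2)$. For each of them define
$$I_\sigma(y)=G(y)+\bigl(\gamma-\|L_y-L_{y^\sigma}\|_1\bigr)^+.$$
If $y$ majorizes $y'$, then $G(y)-G(y')=2\|L_y-L_{y'}\|_1$, while the added term changes by at most $\|L_y-L_{y'}\|_1$. Hence $I_\sigma$ is Schur-convex and belongs to $\mathcal J$. Its upper bound is at least $1/2+\gamma$.

The added terms are positive on disjoint sets. Run the algorithm on $G$. If it makes fewer evaluations than there are strings, some $I_\sigma$ agrees with $G$ at every point evaluated, and the algorithm returns the same answer for both indices. This is incompatible with accuracy $\varepsilon<\gamma/2$. Taking the largest even $m$ with $\gamma>2\varepsilon$ gives the bound $2^{\Omega(\varepsilon^{-1/2})}$. ∎
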